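# Sharp Iteration Complexity of Fixed-Polytope Search: Cubes, Wythoffian Polytopes and Vertex-Transitive Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn Step of Le et al. minimizes a function by probing it at the vertices of a polytope. Its analysis reports a dimension-free iteration bound for the cube, and its authors ask what other uniform polytopes can offer. We determine the answer for the update treated in that analysis, which moves each point to its cheapest probe. The setting is a fixed polytope and an $L$-smooth objective on $\mathbb R^d$ with initial gap $\Delta$, and we count the iterations needed to reach gradient norm $\epsilon$ in units of $L\Delta/\epsilon^2$. The cube needs $\Theta(\sqrt d)$. The best Wythoffian uniform polytope needs $\Theta(d^{1/6})$, and the best vertex-transitive polytope needs $\Theta(\sqrt{\log d})$. These lower bounds hold for every predetermined non-increasing stepsize schedule, and for softmax weights with a constant stepsize. The upper bounds use a constant stepsize and a two-step descent inequality. All three beat the classical bound $\mu^{-2}$, where $\mu$ is the cosine measure. Maximizing $\mu$ in fact selects the wrong Wythoffian polytope: its maximum is $\Theta(d^{-1/8})$, and polytopes attaining this order need $\Theta(d^{1/4})$.

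## 1 Introduction

Gradient-free optimization suits parallel hardware, where many function values can be computed at once and the number of sequential iterations becomes the main cost. Le, Chalvatzaki, Biess and Peters [1] exploit this in motion planning. Their Sinkhorn Step evaluates the objective at the vertices of a polytope centered at each point, then moves the point to a weighted average of those vertices. They state bounds of $O(d^2/\epsilon^2)$, $O(d/\epsilon^2)$ and $O(1/\epsilon^2)$ iterations for the simplex, orthoplex and cube. They also propose searching among uniform polytopes, such as those from Wythoff's construction, for better direction sets.

These bounds follow the standard analysis of direct search [3–6], which gives $O(\mu^{-2}\epsilon^{-2})$ iterations for a direction set of cosine measure $\mu$. For the cube, Lemma 1 of [1] takes $\mu=1/\sqrt2$. However, every normalized cube vertex has inner product $\pm1/\sqrt d$ with $e_1$, and the correct value is $1/\sqrt d$. The argument therefore yields only $O(d/\epsilon^2)$. This leaves open both the true rate of the cube and the choice of polytope. Appendix C discusses earlier work.

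We make two **contributions**. *(i)* For a fixed polytope, we prove a lower bound of order $1/\mu$, with a refinement for vertices that lie on a grid. We also prove an upper bound that attains order $1/\mu$ for certain signed permutation polytopes, including the cube. *(ii)* We use these bounds to find the optimal order among Wythoffian polytopes and among vertex-transitive polytopes. Table 1 summarizes the results.

| Direction set | Stated in [1] | Classical bound $\mu^{-2}$ | True order |
|---|---|---|---|
| Simplex | $d^2$ | $d^2$ | $d^2$ |
| Orthoplex | $d$ | $d$ | $d$ |
| Cube | $1$ | $d$ | $\sqrt d$ |
| Best Wythoffian polytope | – | $d^{1/4}$ | $d^{1/6}$ |
| Best vertex-transitive polytope | – | $\log d$ | $\sqrt{\log d}$ |

*Table 1: Iterations of the best-vertex rule with a fixed polytope and optimally tuned non-increasing stepsizes, in units of $L\Delta/\epsilon^2$. In the last two rows, each column is optimized separately over the class. Except for the simplex, the lower bounds also cover constant-step softmax.*

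## 2 Preliminaries

**Notation.** Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. A *direction set* is a finite set $D$ of unit vectors that spans $\mathbb R^d$ and sums to zero. A polytope centered at the origin and inscribed in a sphere gives a direction set after scaling its vertices to unit length. The *cosine measure* is
$$\mu=\min_{\|u\|=1}\ \max_{w\in D}\ \langle u,w\rangle>0 .$$
It equals $1/d$ for the simplex and $1/\sqrt d$ for the orthoplex and the cube.

**Wythoffian polytopes.** Take a finite reflection group and a point of a fundamental chamber whose distance to each wall is $0$ or $1/2$. The convex hull of its orbit, when full-dimensional, is a *Wythoffian uniform polytope* with unit edges [8]. Examples include the regular polytopes, their rectifications and truncations, and the demicubes.

Our lower bound applies to a larger class $\mathcal U_d$. It consists of the $d$-dimensional orthogonal products in which each factor is one of the following:

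- a unit-edge Wythoffian polytope of type $A_n$, $B_n$ or $D_n$ with $n\ge9$;
- any centered inscribed polytope of dimension at most $8$.

Every irreducible finite reflection group of rank at least $9$ has type $A$, $B$ or $D$ [9]. Hence $\mathcal U_d$ contains all Wythoffian polytopes. It also contains their products with antiprisms, snub polyhedra, the snub 24-cell and the grand antiprism.

## 3 Complexity of a Fixed Polytope

### 3.1 Problem formulation

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. The accuracy $\epsilon$ satisfies $N:=L\Delta/\epsilon^2\ge1000$.

**Definition 1 (Update rules).** Fix a direction set $D$.

- The *best-vertex rule* has predetermined stepsizes $\alpha_0\ge\alpha_1\ge\dots>0$ and sets
$$x_{k+1}=x_k+\alpha_kw_k,\qquad w_k\in\arg\min_{w\in D}f(x_k+\alpha_kw).$$
- The *softmax rule* has a constant stepsize $\alpha>0$ and arbitrary temperatures $\lambda_k>0$, and sets
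$$x_{k+1}=x_k+\alpha\sum_{w\in D}p_ww,\qquad p_w\propto e^{-f(x_k+\alpha w)/\lambda_k},\qquad \sum_w p_w=1.$$

The best-vertex rule is the step used in the proof of the key lemma of [1], and its schedules include the annealing proposed there. The softmax rule is the Sinkhorn Step with the column constraint removed, as in [2], with the probe radius equal to the stepsize.

Some relaxation of the column constraint is necessary. With a shared polytope and uniform column weights, a batch started at a single point never moves. One way to relax it within the definition in [1] is to add a dummy point with constant costs and mass $1-1/|D|$. The unregularized plan then sends every real point to its cheapest vertices.

**Definition 2 (Complexity).** Let $K_{\rm bv}(D)$ be the least $K$ for which some schedule guarantees $\min_{k\le K}\|\nabla f(x_k)\|\le\epsilon$ under the best-vertex rule, for all $(f,x_0)$ satisfying Assumption 1 and all ways of breaking ties. The schedule may depend on $D,L,\Delta,\epsilon$. Define $K_{\rm soft}(D)$ in the same way, and put $K(D)=\min\{K_{\rm bv}(D),K_{\rm soft}(D)\}$.

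A best-vertex step of size $\alpha$ decreases $f$ by at least $\alpha\mu\|\nabla f(x_k)\|-L\alpha^2/2$. Taking $\alpha=\mu\epsilon/L$ gives the classical bound
$$K_{\rm bv}(D)\le 2N/\mu^2. \tag{1}$$

### 3.2 Upper and lower bounds

Bound (1) uses a stepsize small enough that every step descends. For a large family of polytopes, we can take a much larger stepsize.

**Theorem 1 (Upper bound).** *Let $v$ be a unit vector with $v_1\ge\dots\ge v_d$ and $v_j\ge\kappa/\sqrt j$ for all $j$, where $\kappa>0$. Let $D$ be the set of signed permutations of $v$. Then the constant stepsize $\alpha=\epsilon/(8L)$ gives*
$$K_{\rm bv}(D)\le16N/\kappa+1 .$$

A single step of this size may increase $f$. The next step can undo it in the coordinates where it did harm and repeat it in the others. We show that the pair always descends while the gradient is large.

**Theorem 2 (Lower bound).** *Let $c=1/6000$. Every direction set satisfies*
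$$K(D)\ge cN/\mu. \tag{2}$$
*Suppose in addition that there are orthonormal vectors $u_1,\dots,u_q$ and $\tau>0$ with $\langle u_j,w\rangle\in\tau\mathbb Z$ for all $j$ and all $w\in D$. Then*
$$K(D)\ge c\,\tau\sqrt q\;N/\mu. \tag{3}$$

We call such a system $(u_1,\dots,u_q;\tau)$ a *grid* for $D$.

**Corollary 1 (Regular polytopes).**
$$c\sqrt d\,N\le K(\text{cube})\le16\sqrt d\,N+1,$$
$$c\,dN\le K(\text{orthoplex})\le2dN,\qquad c\,d^2N\le K_{\rm bv}(\text{simplex})\le2d^2N .$$

For the best-vertex rule, the first two bounds of [1] are thus tight and the third is false. The cube still gains a factor $\sqrt d$ over the orthoplex, although the two have the same cosine measure. Proofs are in Appendix A.

## 4 Optimal Uniform and Vertex-Transitive Polytopes

**Theorem 3 (Main result).**

1. *Every polytope in $\mathcal U_d$ satisfies*
$$K(D)\ \ge\ \frac c{162}\max\Big\{\frac1\mu,\ \mu^2\sqrt d\Big\}N\ \ge\ \frac c{162}\,d^{1/6}N .$$
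2. *There is a Wythoffian polytope with at most $2^dd^{\,d^{2/3}}=2^{d+o(d)}$ vertices and $K_{\rm bv}(D)\le96\,d^{1/6}N+1$.*
3. *Every polytope in $\mathcal U_d$ has $\mu\le5d^{-1/8}$, and some Wythoffian polytope has $\mu\ge d^{-1/8}/6$.*

The lower bound in part 1 increases with $\mu$ once $\mu$ exceeds $d^{-1/6}$. A Wythoffian polytope can be that round only if its vertices lie on a coarse grid, and a coarse grid forces small steps. In particular, parts 1 and 3 together with (1) show that polytopes of near-maximal cosine measure have complexity $\Theta(d^{1/4}N)$. The polytope in part 2 is polynomially faster.

Dropping the requirement of equal edges helps further, but no vertex-transitive polytope is dimension-free.

**Theorem 4 (Vertex-transitive polytopes).** *There is an absolute constant $c'>0$ such that $K(D)\ge c'\sqrt{\log d}\,N$ whenever the direction set $D$ is an orbit of a finite subgroup of $O(d)$. Some such orbit has $K_{\rm bv}(D)\le16\sqrt{1+\ln d}\,N+1$.*

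The geometric input to Theorem 4 is due to Green [7]. Proofs are in Appendix B.

**Limitations.** We count iterations, and each iteration costs $|D|$ evaluations. That number is exponential for the cube and for the optimal polytopes constructed here. The lower bounds concern the rules in Definition 1. They do not cover random rotations, adaptive or non-monotone stepsizes, or a probe radius different from the stepsize. For a uniform polytope outside $\mathcal U_d$, we prove only the lower bounds of Theorems 2 and 4.

## 5 Conclusions

For best-vertex search with a fixed polytope, the cosine measure bounds the complexity between the orders $1/\mu$ and $1/\mu^2$, and both extremes occur. Wythoff's construction improves the dimension factor from the cube's $\sqrt d$ to $d^{1/6}$, and no further. It remains open whether non-monotone stepsize schedules can improve these exponents.

## Appendix A: Theoretical Analysis and Proofs

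### A.1 Two-step descent

**Lemma 1 (Key lemma).** *Let $D$ be as in Theorem 1. The best-vertex rule with any constant stepsize $\alpha$ satisfies*
$$f(x_{k+2})\le f(x_k)-2\alpha\kappa\big(\|\nabla f(x_{k+1})\|-4L\alpha\big).$$

*Proof.* After a signed permutation of the coordinates, we may assume $w_k=v$. Write $x=x_k$ and $y=x+\alpha v$, and set
$$a=-\nabla f(x)-L\alpha v,\qquad b=-\nabla f(y)+L\alpha v .$$
Then $\|a-b\|\le3L\alpha$ and $\|b\|\ge\|\nabla f(y)\|-L\alpha$. We use the identity $\|v\pm w\|^2=2\langle v,v\pm w\rangle$ for $w\in D$.

*The first step.* Since $v$ is a best vertex at $x$, smoothness at $y$ gives, for every $w\in D$,
$$f(y)\le f\big(y+\alpha(w-v)\big)\le f(y)+\alpha\langle b,v-w\rangle .$$
So $v$ maximizes $\langle b,\cdot\rangle$ over $D$. Flipping the sign of coordinate $j$ shows $b_j\ge0$. Swapping two coordinates shows $b_i\ge b_j$ whenever $v_i>v_j$. After a permutation that fixes $v$, we may therefore assume $b_1\ge\dots\ge b_d\ge0$. Hence
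$$b_j\le\|b\|/\sqrt j\le\|b\|\,v_j/\kappa . \tag{4}$$

*The second step.* For every $w\in D$, smoothness at $x$ gives
$$f(x_{k+2})\le f\big(x+\alpha(v+w)\big)\le f(x)-\alpha\langle a,v+w\rangle .$$
Choose $w$ with $j$-th coordinate $v_j$ if $a_j>0$ and $-v_j$ otherwise. Then $\langle a,v+w\rangle=2\sum_jv_j(a_j)_+$. If $b\ne0$, (4) yields
$$\sum_jv_j(a_j)_+\ \ge\ \frac{\kappa}{\|b\|}\sum_jb_j(a_j)_+\ \ge\ \kappa\frac{\langle b,a\rangle}{\|b\|}\ \ge\ \kappa\big(\|b\|-3L\alpha\big).$$
If $b=0$, the inequality between the two outer terms is trivial. The lower bound on $\|b\|$ finishes the proof. ∎

*Proof of Theorem 1.* Let $J=\lceil8N/\kappa\rceil$, and suppose the gradient norm exceeds $\epsilon$ at $x_1,x_3,\dots,x_{2J-1}$. With $\alpha=\epsilon/(8L)$, Lemma 1 gives
$$f(x_0)-f(x_{2J})>J\kappa\epsilon^2/(8L)\ge\Delta,$$
a contradiction. Finally, $2J-1\le16N/\kappa+1$. ∎

### A.2 Hard instances

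Replacing $f(x)$ by $\frac{L}{20\epsilon^2}f(20\epsilon x/L)$, and rescaling the stepsizes and temperatures accordingly, we may assume
$$L=20,\qquad \epsilon=1,\qquad \Delta=N/20 .$$
Put $T=N/240$. Then $T\ge1$ and $6T+22\le\Delta$.

Fix a unit vector $u$ and a vertex $v\in D$ with
$$\langle u,v\rangle=\max_{w\in D}\langle u,w\rangle=\mu .$$
Let $\Pi$ be the orthogonal projection onto $v^\perp$. Define the non-decreasing function
$$\psi(r)=\begin{cases}r^2/2,&0\le r\le2,\\ 4-(4-r)^2/2,&2\le r\le4,\\ 4,&r\ge4.\end{cases}$$
Since $|\psi''|\le1$ and $0\le\psi'(r)/r\le1$, the function $\psi(\|x\|)$ is $1$-smooth. Its gradient has norm at most $2$, and $\psi(2)=\psi'(2)=2$.

**Lemma 2 (Best-vertex rule).** *We have $K_{\rm bv}(D)\ge N/(480A\mu)$ in each of the following cases:*

- *(a) $A=8$;*
- *(b) $A>0$, and some unit vector $u'\perp v$ satisfies $\langle u',w\rangle\le\frac A4\|\Pi w\|^2$ for all $w\in D$.*

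*Proof.* Fix a schedule and let $K_0=T/(2A\mu)=N/(480A\mu)$. We construct $f$ with $\|\nabla f(x_k)\|>1$ for all $k\le K_0$. Steps of size at least $A$ will be spent traveling along the line $\mathbb Rv$. The remaining steps must then descend a long slope in the direction $u$.

Let $k^*$ be the number of indices $k\le K_0$ with $\alpha_k\ge A$. These are the indices $0,\dots,k^*-1$. For $k\le k^*$ set
$$y_k=-(\alpha_k+\dots+\alpha_{k^*-1})\,v,$$
so that $y_{k^*}=0$. Start at $x_0=y_0$.

*The slope.* Let $h(0)=0$ and $h'(r)=\min\{1,r_+\}$. Define
$$M(x)=\langle v,x\rangle-h\big(\langle v-u,x\rangle\big),$$
a smoothed minimum of $\langle v,x\rangle$ and $\langle u,x\rangle$. It has the following properties.

- $M(x)\le\langle v,x\rangle$ and $M(x)\le\langle u,x\rangle+\frac12$.
- $M(y_k)=\langle v,y_k\rangle$ and $\nabla M(y_k)=v$.
- $\nabla M$ lies on the segment $[u,v]$. Since $\langle u,v\rangle>0$, this gives $1/\sqrt2\le\|\nabla M\|\le1$ and $\langle\nabla M,v\rangle>0$.
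- $\nabla M$ is Lipschitz with constant $\|u-v\|^2\le2$.

Let $\Phi$ be a function with $\Phi'(r)=-6\exp\big(-\operatorname{dist}(r,[-1,T])\big)$. It is strictly decreasing, with total variation $6T+18$. The composition $\Phi\circ M$ is $18$-smooth. For $k<k^*$ and $w\ne v$,
$$\Phi\big(M(y_k+\alpha_kw)\big)\ge\Phi\big(\langle v,y_k+\alpha_kw\rangle\big)>\Phi\big(M(y_{k+1})\big). \tag{5}$$

*The objective.* Set $f=\Phi\circ M+W$, where
$$W(x)=\begin{cases}\psi\big(\operatorname{dist}(x,\{y_j-2v:\ j<k^*\})\big)&\text{in case (a)},\\ \psi\big(\|\Pi x-2u'\|\big)&\text{in case (b)}.\end{cases}$$
In case (a) with $k^*=0$, take $W\equiv4$. The centers $y_j-2v$ in case (a) are at least $8$ apart. So in both cases $W$ is $1$-smooth, $0\le W\le4$ and $\|\nabla W\|\le2$. Thus $f$ is $20$-smooth with gap at most $6T+22\le\Delta$.

In case (a), $W=4$ on $\{\langle v,x\rangle\ge-1\}$. Hence in both cases
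$$W(x+rv)=W(x)\qquad\text{whenever }\langle v,x\rangle\ge-1\text{ and }r\ge0. \tag{6}$$

*Large steps.* We claim that for $k<k^*$, the unique best vertex at $y_k$ is $v$, and $\|\nabla f(y_k)\|>1$.

In case (b),
$$\|\Pi(y_k+\alpha_kw)-2u'\|^2=4+\alpha_k\big(\alpha_k\|\Pi w\|^2-4\langle u',w\rangle\big)\ge4,$$
with equality at $w=v$. Together with (5), this makes $v$ the unique best vertex. The gradient at $y_k$ is $-2u'$ plus a multiple of $v$, so its norm is at least $2$.

In case (a), write the $j$-th center as $y_k+r_jv$. Then:

- $r_j\le-\alpha_k-2$ for $j<k$, because the schedule is non-increasing;
- $r_k=-2$;
- $r_{k+1}=\alpha_k-2$;
- $r_j\ge\alpha_k+6$ for $j\ge k+2$.

In every case $\big||r_j|-\alpha_k\big|\ge2$, so every probe from $y_k$ has $W\ge2$. If $k+1<k^*$, then $W(y_{k+1})=2$, and (5) makes $v$ the unique best vertex.

If $k+1=k^*$, then $f(y_{k+1})=\Phi(0)+4$, and any other probe $z$ has $\langle v,z\rangle<0$. When $\langle v,z\rangle\ge-1$, we have $W(z)=4$ and (5) applies. Otherwise $\Phi(M(z))>\Phi(-1)=\Phi(0)+6$. So $v$ is again the unique best vertex.

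Finally, $\langle v,y_k\rangle\le-8$ gives
$$\|\nabla f(y_k)\|=\big|2+\Phi'(\langle v,y_k\rangle)\big|\ge2-6e^{-7}>1 .$$
This proves the claim, and therefore $x_k=y_k$ for all $k\le k^*$.

*Small steps.* If $f(x)\le f(0)$, then $\Phi(M(x))\le\Phi(0)+4$, and so $\langle v,x\rangle\ge M(x)\ge-2/3$. By (6) and $\langle\nabla M,v\rangle>0$, a step from such an $x$ along $v$ does not increase $f$. Neither does a best-vertex step. By induction, $f(x_k)\le f(0)$ and $M(x_k)\ge-2/3$ for all $k\ge k^*$.

For $k^*\le k\le K_0$, each step taken since time $k^*$ has size less than $A$. Hence
$$M(x_k)\le\langle u,x_k\rangle+\tfrac12\le K_0A\mu+\tfrac12\le T .$$
Thus $\Phi'(M(x_k))=-6$, and $\|\nabla f(x_k)\|\ge6/\sqrt2-2>1$. ∎

**Lemma 3 (Softmax rule).** *We have $K_{\rm soft}(D)\ge N/(480A\mu)$ for $A=8$. If $D$ has a grid $(u_1,\dots,u_q;\tau)$, the same bound holds for every $A\ge1/(\tau\sqrt q)$.*

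*Proof.* Start at $x_0=0$. If $\alpha<A$, take $f(x)=\varphi(\langle u,x\rangle)$ with $\varphi'(r)=-6e^{-(r-T)_+}$. This function is $6$-smooth with gap $6T+6$. Each step increases $\langle u,x\rangle$ by at most $A\mu$. So the gradient norm equals $6$ for all $k\le T/(A\mu)$.

If $\alpha\ge A$, it suffices to find an admissible $f$ with $\|\nabla f(0)\|=2$ that is constant on $\alpha D$. The weights are then uniform at every temperature, and the iterate never moves.

For $A=8$, take $f(x)=\psi(\|x-2v\|)$.

For a grid, let $p=\alpha\tau/\lfloor\alpha\tau\sqrt q\rfloor$, which lies in $[1/\sqrt q,\,2/\sqrt q]$. Take
$$f(x)=\frac{p}{\pi\sqrt q}\sum_{j=1}^q\sin\frac{2\pi\langle u_j,x\rangle}{p}.$$
This function vanishes on $\alpha D$ and has $\|\nabla f(0)\|=2$. It is $4\pi$-smooth, and its gap is at most $2/\pi$. ∎

*Proof of Theorem 2.* Lemmas 2 and 3 with $A=8$ give $K(D)\ge N/(3840\mu)$. This proves (2). Since $3840\sqrt2<6000$, it also proves (3) when $q\tau^2\le2$.

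Now suppose $q\tau^2>2$. By Bessel's inequality, at most $1/\tau^2<q/2$ of the numbers $\langle u_j,v\rangle$ are nonzero. So $I=\{j:u_j\perp v\}$ has at least $q/2$ elements. Let $u'=|I|^{-1/2}\sum_{j\in I}u_j$. Since $|t|\le t^2/\tau$ for $t\in\tau\mathbb Z$,
$$\langle u',w\rangle\le\frac1{\tau\sqrt{|I|}}\sum_{j\in I}\langle u_j,w\rangle^2\le\frac{\sqrt2}{\tau\sqrt q}\,\|\Pi w\|^2 .$$
Both lemmas therefore apply with $A=4\sqrt2/(\tau\sqrt q)$, which gives (3). ∎

*Proof of Corollary 1.* For the cube, use (2) and Theorem 1 with $\kappa=1/\sqrt d$. For the orthoplex, use (1), and (3) with $q=d$ and $\tau=1$.

For the simplex, (1) gives the upper bound. Label its vertices $z_0,\dots,z_d$, so that $\langle z_i,z_j\rangle=-\mu=-1/d$ for $i\ne j$. Take $u=-z_0$, $v=z_1$ and $u'=(u-\mu v)/\sqrt{1-\mu^2}$. Then $\langle u',z_0\rangle<0$ and $\langle u',z_1\rangle=0$. For $j\ge2$, using $\mu\le1/2$,
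$$\langle u',z_j\rangle=\frac{\mu+\mu^2}{\sqrt{1-\mu^2}}\le3\mu(1-\mu^2)=3\mu\|\Pi z_j\|^2 .$$
Lemma 2(b) with $A=12\mu$ gives $K_{\rm bv}\ge d^2N/5760$. ∎

## Appendix B: Uniform and Vertex-Transitive Polytopes

In the standard coordinates [9], the generating point $v$ of a unit-edge Wythoffian polytope of type $A$, $B$ or $D$ satisfies $v_j-v_{j+1}\in\{0,1/\sqrt2\}$ for all consecutive indices. The types differ as follows.

- **Type $A_n$.** We have $v\in\mathbb R^{n+1}$ and $\sum_jv_j=0$. The vertices are the permutations of $v$.
- **Type $B_n$.** We have $v\in\mathbb R^n$ and $v_n\in\{0,1/2\}$. The vertices are the signed permutations of $v$.
- **Type $D_n$.** We have $v\in\mathbb R^n$ and $v_{n-1}+v_n\in\{0,1/\sqrt2\}$, so $v_n\in\{0,\pm1/(2\sqrt2)\}$. The vertices are the signed permutations of $v$ with an even number of sign changes.

**Lemma 4.** *Every polytope in $\mathcal U_d$ either has $\mu\le5d^{-1/6}$, or has a grid with $\tau\sqrt q\ge\mu^3\sqrt d/162$.*

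*Proof.* Let the factors have dimensions $d_i$ and circumradii $R_i$. The product has circumradius $R$, where $R^2=\sum_iR_i^2$. Call a factor *small* if $d_i\le8$ and *large* otherwise.

Suppose the small factors have total dimension at least $d/2$. Then there are at least $d/16$ of them, so one has $R_i\le4R/\sqrt d$. A unit vector in the span of that factor shows $\mu\le4/\sqrt d$, and we are done. From now on, assume the large factors have total dimension more than $d/2$.

*Height.* Take a large factor with generating point $v$, and let $H=\max_j|v_j|$. Consecutive coordinates of $v$ differ by less than $1$, and some coordinate has modulus at most $1/2$. List the distinct nonzero moduli as $H=a_1>\dots>a_s$, and put $a_{s+1}=0$. All gaps in this list are at most $1$, so
$$R^2\ge\sum_{j=1}^sa_j^2\,(a_j-a_{j+1})\ge\int_0^Ht^2\,dt=H^3/3 .$$
Testing against the unit vector $(e_1-e_2)/\sqrt2$ in this factor gives
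$$\mu\le\sqrt2\,H/R\le3R^{-1/3}. \tag{7}$$
If $R\ge\sqrt d/4$, then $\mu\le5d^{-1/6}$, and we are done. So assume $R<\sqrt d/4$.

*Grid.* A large factor of type $B$ with $v_n=1/2$ has $R_i^2\ge d_i/4$. Such factors therefore have total dimension at most $4R^2<d/4$. The remaining large factors have total dimension more than $d/4$.

In each remaining factor, any two coordinates of any vertex differ by an integer multiple of $1/\sqrt2$. For type $D$ this uses $v_n\equiv-v_n$ modulo $1/\sqrt2$. So the orthonormal vectors $(e_{2j-1}-e_{2j})/\sqrt2$ have inner products in $\frac12\mathbb Z$ with all vertices. Each factor supplies at least $\lfloor d_i/2\rfloor\ge4d_i/9$ of these vectors.

After scaling by $1/R$, we obtain a grid with $q\ge d/9$ and $\tau=1/(2R)$. By (7), $R\le27/\mu^3$. Hence
$$\tau\sqrt q\ge\frac{\sqrt d}{6R}\ge\frac{\mu^3\sqrt d}{162}.\qquad∎$$

*Proof of Theorem 3, part 1.* Bound (2) gives the term $1/\mu$. In the first case of Lemma 4, we have $1/\mu\ge\mu^2\sqrt d/125$. In the second case, (3) gives $K(D)\ge c\mu^2\sqrt d\,N/162$. Finally, the maximum of the two terms is at least their weighted geometric mean,
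$$(1/\mu)^{2/3}\,(\mu^2\sqrt d)^{1/3}=d^{1/6}.\qquad∎$$

*Proof of Theorem 3, part 2.* Let $H=d^{1/3}$, and for real $t\ge1$ define
$$g(t)=\max\Big\{H-t,\ \frac{H}{2\sqrt t}\Big\}.$$
Where the second term attains the maximum, we have $H\le2t$, so its derivative has modulus $H/(4t^{3/2})\le1$. Thus $g$ is decreasing and $1$-Lipschitz.

Put $n_j=\lfloor g(j)\rfloor$. Then $n_j-n_{j+1}\in\{0,1\}$, and $n_j=0$ for $j>H^2$, in particular for $j=d$. Hence
$$v_j=\tfrac12+n_j/\sqrt2$$
generates a Wythoffian polytope of type $B_d$. At most $H^2$ coordinates exceed $1/2$, so it has at most $2^dd^{H^2}$ vertices.

The coordinates satisfy $v_j\ge(1+n_j)/2\ge g(j)/2\ge H/(4\sqrt j)$. Also,
$$\|v\|^2\le\frac d2+\sum_jn_j^2\le\frac d2+\frac{H^3}3+\frac{H^2}4(1+2\ln H)\le2d .$$
Theorem 1 therefore applies to $v/\|v\|$ with $\kappa=d^{-1/6}/6\le H/(4\sqrt{2d})$. ∎

*Proof of Theorem 3, part 3.* Given a grid, testing against $q^{-1/2}\sum_ju_j$ and using $|t|\le t^2/\tau$ on $\tau\mathbb Z$ gives $\mu\le1/(\tau\sqrt q)$. So Lemma 4 implies $\mu\le5d^{-1/6}$ or $\mu^4\le162/\sqrt d$. In both cases $\mu\le5d^{-1/8}$.

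For the construction, let $H=\lfloor d^{1/4}\rfloor$, so that $H^3<d$. Put $n_j=\max\{H+1-j,1\}$ for $j\le H^3$ and $n_j=0$ for $j>H^3$. Then $n/\sqrt2$ generates a Wythoffian polytope of type $B_d$, and $\|n\|^2\le2H^3$. The partial sums satisfy
$$n_1+\dots+n_s\ \ge\ \begin{cases}sH/2,&s\le H,\\ H^2/2,&H\le s\le H^2,\\ s,&H^2\le s\le H^3,\\ H^3,&H^3\le s\le d.\end{cases}$$
Since $\sqrt d\le4H^2$, each of these bounds is at least $H\sqrt s/4$.

By symmetry, it suffices to test unit vectors $b$ with $b_1\ge\dots\ge b_d\ge0$. Write $b=\sum_sc_s(e_1+\dots+e_s)$ with $c_s\ge0$. The triangle inequality gives $\sum_sc_s\sqrt s\ge1$, so $\langle n,b\rangle\ge H/4$. Therefore
$$\mu\ge\frac{H}{4\sqrt{2H^3}}\ge\frac{d^{-1/8}}6.\qquad∎$$

*Proof of Theorem 4.* Green [7, Theorem 1.2] proves the following. There is an absolute constant $C$ such that, for every $d\ge2$, every finite $G\le O(d)$ and every unit vector $v$, some unit vector $u$ satisfies $|\langle gv,u\rangle|\le C/\sqrt{\log d}$ for all $g\in G$. Thus $\mu\le C/\sqrt{\log d}$, and (2) gives the lower bound.

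For the upper bound, use Green's extremal example: the signed permutations of $v_j=(js_d)^{-1/2}$, where $s_d=\sum_{i\le d}1/i\le1+\ln d$. Theorem 1 applies with $\kappa=s_d^{-1/2}$. ∎

## Appendix C: Related Works

**Direct search.** The $\mu^{-2}\epsilon^{-2}$ iteration bound goes back to Vicente [3] and was simplified in [4]. It remains the general bound for deterministic polling in the survey [6]. Dodangeh, Vicente and Zhang [5] show that the orthoplex minimizes the evaluation factor $|D|/\mu^2$ up to a constant. That result optimizes an upper bound, whereas Theorem 2 constructs hard objectives. We know of no earlier $O(\mu^{-1}\epsilon^{-2})$ guarantee for a fixed polling set. Random directions can avoid dependence on the worst-case cosine measure [10], and lie outside our model. PolyStep [2] analyzes a softmax version of the Sinkhorn Step with random rotations, and proves a stationarity bound for a smoothed loss with a bias floor.

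**Hard instances.** Defeating small steps with a ramp and large steps with a lattice or periodic function is a known strategy; see [11, 12] for sign-based and spectral methods. Tailoring the objective to a prescribed schedule is also established, for example in [13]. Lemma 2 adapts these ideas to an arbitrary direction set, where the objective must control every probe.

**Width of symmetric sets.** Green [7] proved the sharp $1/\sqrt{\log d}$ bound for transitive sets. The profile $1/\sqrt j$ used in Theorems 1 and 4, and in the tail of $g$ above, comes from his example. Part 3 of Theorem 3 shows that this logarithmic bound becomes polynomial for Wythoffian uniform polytopes, with sharp exponent $1/8$.
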